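# Exponential Convergence up to Rearrangement of Time in MRAC with Jumps of Matched Parameters and No Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reference adaptive control is considered for plants with a known controllable linear part and a matched uncertainty whose parameters jump at unknown instants. The regressor has dimension $p$ and is bounded and Lipschitz. Bounds on it and on the parameters are known. An adaptive law with an arbitrary fixed update period $h$ is proposed that needs no excitation, dwell time or disturbance bound. For all tolerances $\varepsilon$ simultaneously, the tracking error exceeds a fixed multiple of $\varepsilon$ for a total time of order at most $hp(N+1)\ln(p/\varepsilon)$, where $N$ is the number of jumps, plus a term proportional to the time during which the disturbances exceed $\varepsilon$. For finite $N$, the error sorted by magnitude therefore decays exponentially to the disturbance level. For deterministic controllers with the same period and time-dependent regressors, the jump term is of optimal order, and uniform pointwise convergence under finite excitation is incompatible with robustness. The law uses a growing bank of estimators, and a finite bank covers all tolerances above a chosen floor. Parameter convergence is not claimed.

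## I. Introduction

Conventional *model reference adaptive control* (MRAC) converges exponentially when the regressor is persistently exciting. Composite laws store data and thereby weaken this requirement to *finite excitation* (FE) [2]. Stored data, however, become misleading once the parameters jump.

Glushchenko, Petrov and Lastochkin [1] address this by resetting their filters at each step of the reference. They obtain exponential convergence if the jump precedes a reset and FE follows it. A jump during or after the excitation leaves only an ultimate bound. A robust scheme for these two cases is posed in [1] as future work.

The related results fall into three groups.

The first group detects jumps or forgets old data [3]–[6], and its convergence guarantees require excitation. For instance, [3] assumes FE after every detected jump, a dwell time and a lower bound on the excitation. Under general disturbances its detection threshold also uses their bound. In a stochastic setting, [7] obtains logarithmic regret per jump, using exploration, detection gaps and well-separated changes.

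The second group needs no excitation. It includes dead zones [8], algorithms with finitely many corrections or mistakes [9]–[11], and laws with linear-like closed-loop bounds [12]. These provide asymptotic accuracy, a mistake count for a prescribed objective, or a square-summable tracking error.

The third group comes from online learning. For a constant parameter and one prescribed tolerance $\varepsilon$, the number of prediction errors above $\varepsilon$ can be kept to $O(p\ln(1/\varepsilon))$ plus a multiple of the number of corrupted samples [13].

This leaves the question of how much of exponential convergence survives when jumps, unknown disturbances and a lack of excitation occur together. A jump can stay invisible until the regressor enters a new direction, so the *instant* of the resulting transient cannot be bounded. Its *duration* can. An exponentially decaying signal stays above $\varepsilon$ for a time $O(\ln(1/\varepsilon))$, and it is shown here that this property is achievable for all $\varepsilon$ at once.

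Under the assumptions of Section III, the contributions are as follows.

1. One adaptive law keeps the time outside every error tube logarithmic in the tube width and linear in the number of jumps, up to a disturbance term (Theorem 1). With known bounds on the exogenous signals, this extends to unbounded globally Lipschitz regressors (Theorem 2).
2. The jump term is of optimal order among deterministic controllers with the same update period (Theorem 3).
3. In that class, uniform pointwise convergence under FE is incompatible with robustness to vanishing disturbances. The same holds for asymptotic tracking with one estimate frozen over each period (Theorem 4).

The law has three parts: (i) integral filters with periodic resetting, in the spirit of [1] and of hybrid adaptation [14]; (ii) a bank of least-squares estimators, one for each dyadic tolerance; (iii) a weighted median that merges the bank and loses only a constant factor at every tolerance. Part (iii) is the key step.

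Sections II and III give the notation and the problem. Section IV derives the law, Section V states its properties, and Section VI compares it with earlier work. All proofs are in the Supplementary Material at the end.

## II. Preliminaries

The Euclidean, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. For $\Omega>0$, let $\|X\|_\Omega^2=\operatorname{tr}(X^T\Omega X)$. The pseudo-inverse of $B$ is $B^\dagger$, and $\iota_j$ is the $j$th unit vector.

A period $h>0$ is fixed arbitrarily, with $t_k=kh$ and $I_k=[t_k,t_{k+1}]$. A *window* is a set of periods $k_1\le k<k_2\le\infty$. If no window is named, then $k_1=0$ and $k_2=\infty$.

**Definition 1.** A regressor $\phi$ is FE over $[t_s,t_e]$ if $\int_{t_s}^{t_e}\phi\phi^Td\tau>0$.

**Definition 2.** The *sojourn time* of a signal $f$ above $\varepsilon$ and its *rearrangement* are

$$\mathcal T_f(\varepsilon)=h\cdot\#\Big\{k_1\le k<k_2:\ \sup_{I_k}\|f\|>\varepsilon\Big\},\qquad f^*(t)=\inf\{\varepsilon>0:\mathcal T_f(\varepsilon)\le t\}.$$

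Thus $\mathcal T_f(\varepsilon)$ bounds the total time in the window during which $\|f\|>\varepsilon$, and $f^*$ lists the peaks of $f$ in decreasing order.

## III. Problem Statement

### A. System Dynamics

The plant is that of [1], with a disturbance $d$ and measurement noise $\eta$ added:

$$\dot x=Ax+B\big(u+\Theta^T(t)\Phi(t,x)\big)+d(t),\qquad y=x+\eta(t).\tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\Theta\in\mathbb R^{p\times m}$. The pair $(A,B)$ is known and controllable, and $B$ has full column rank. The signal $d$ is measurable and locally bounded, and $\eta$ is continuous. The controller has access to $y$ and to $\phi(t)=\Phi(t,y(t))$.

**Assumption 1.** $\Theta$ is piecewise constant, with finitely many jumps on bounded intervals, and $\|\Theta(t)\|_F\le1$.

**Assumption 2.** $\Phi$ is measurable in $t$ and Lipschitz in $x$ with constant $L$. Moreover, $\|\Phi\|\le\bar\Phi$ for a known $\bar\Phi>0$.

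Any other known parameter bound is reduced to 1 by scaling $\Phi$. The disturbances are measured by

$$\delta(t)=\|d(t)\|+(1+L)\|\eta(t)\|,\qquad \delta_k=\sup_{I_k}\delta .$$

The number of jumps in $(t_{k_1},t_{k_2})$ is denoted by $N$.

### B. Reference Model Dynamics

The reference model is $\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r$, where $A_{ref}$ is Hurwitz and $r$ is any bounded measurable signal.

**Assumption 3.** There are $K_x,K_r$ with $A+BK_x=A_{ref}$ and $BK_r=B_{ref}$.

### C. Control Law

Let $\hat e_k=y(t_k)-x_{ref}(t_k)$. On $[t_k,t_{k+1})$ the control is

$$u=K_xy+K_rr+u_c-u_{ad},\qquad u_c(t)=-B^T\exp\big(A_{ref}^T(t_{k+1}-t)\big)W^{-1}\exp(A_{ref}h)\,\hat e_k,\tag{2}$$

where $W=\int_0^h\exp(A_{ref}s)BB^T\exp(A_{ref}^Ts)\,ds>0$. The term $u_c$ is the usual minimum-energy correction of the sampled error. The adaptive term $u_{ad}$ is to be designed.

**Definition 3.** A controller has *adaptation period* $h$ if $u=K_xy+v$, where, for $t\in[t_k,t_{k+1})$, the value $v(t)$ is a deterministic function of $t$, of $y$ on $[0,t_k]$, and of $r,\phi$ on $[0,t]$. The signal $v$ is locally integrable.

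### D. Tracking Error Dynamics

The error $e=x-x_{ref}$ satisfies

$$\dot e=A_{ref}e+B\big(u_c+\Theta^T\Phi(t,x)-u_{ad}+K_x\eta\big)+d.\tag{3}$$

**Goal.** Find one controller with adaptation period $h$ and a constant $\gamma$ such that, for all small $\varepsilon$, the time $\mathcal T_e(\gamma\varepsilon)$ is at most of order $(N+1)\ln(1/\varepsilon)+\mathcal T_\delta(\varepsilon)$.

**Remark 1.** With unlimited bandwidth, a bounded matched uncertainty can be suppressed by high gain or sliding modes, without any learning. A fixed period is imposed for this reason. Within a period, the proposed $u_{ad}$ depends on the state only through $\phi$, and $\|u_{ad}\|\le\sqrt m\,\|\phi\|$.

## IV. Main Result

Subsection A reduces tracking to prediction in a regression. Subsection B solves the prediction problem for one tolerance. Subsection C merges all tolerances.

### A. Uncertainty Parametrization with Resetting

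On $I_k$, two filters are started from zero:

$$\Psi(t)=\int_{t_k}^t\phi\,d\tau,\qquad Y(t)=B^\dagger\Big(y(t)-y(t_k)-\int_{t_k}^t(Ay+Bu)\,d\tau\Big).\tag{4}$$

Both are continuous on $I_k$, and $\|\Psi\|\le H:=h\bar\Phi$. The measurable compensation error of the period is

$$z_k=\max_{t\in I_k}\Big\|Y(t)-\int_{t_k}^tu_{ad}\,d\tau\Big\|_\infty .$$

**Lemma 1.** There is $c\ge1$, depending only on $A,B,K_x,h$, such that for $t\in I_k$

$$\Big\|Y(t)-\int_{t_k}^t\Theta^T\phi\,d\tau\Big\|\le c\delta_k,\tag{5}$$

$$\|e(t_{k+1})\|\le c(z_k+\delta_k),\qquad \|e(t)\|\le c\big(\|e(t_k)\|+z_k+\delta_k\big).\tag{6}$$

### B. Bank of Estimators

Let $\varepsilon_i=2^{-i}H$ for $i=0,1,\dots$, and let $\lambda=1/(100p)$. Estimator $i$ is switched on at $t_i$ with $\hat\Theta_i=0$ and $\Omega_i=I$. Its state is constant within each period.

The estimator raises an *alarm* in period $k$ if $\|Y(t)-\hat\Theta_i^T\Psi(t)\|$ reaches $\varepsilon_i$ on $I_k$. In that case $F_i(k)=1$, and $(\psi,\upsilon)$ denotes the value of $(\Psi,Y)$ at the first such instant. At $t_{k+1}$ the state is updated by

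$$\begin{aligned}
\rho&=\big(\varepsilon_i^2+\psi^T\Omega_i^{-1}\psi\big)^{-1},\\
\hat\Theta_i^+&=\arg\min_{\|X\|_F\le1}\Big\{\|X-\hat\Theta_i\|_{\Omega_i}^2+\rho\|\upsilon-X^T\psi\|^2\Big\},\\
\Omega_i^+&=(1-\lambda)\big(\Omega_i+\rho\psi\psi^T\big)+\lambda I.
\end{aligned}\tag{7}$$

Without an alarm, $F_i(k)=0$ and the state is kept. Hence data are forgotten only when the estimate is contradicted.

**Lemma 2.** Consider a window with $k_1\ge i$. Let $D$ be the number of its periods with $c\delta_k>\varepsilon_i/2$. Then

$$\sum_{k_1\le k<k_2}F_i(k)\le1300\,p(N+1)\ln\big(22\sqrt p\,2^i\big)+400\,pD.$$

### C. Weighted Median and Adaptive Law

An estimator whose tolerance is below the disturbance level may fail forever, and a coarse one is inaccurate. Since that level is unknown, the estimators are combined.

In period $k$, the estimators $i\le k$ have weights $w_i(k)>0$. Let $\hat\theta_{ij}$ be column $j$ of $\hat\Theta_i$. For each channel $j$, consider the $2(k+1)$ numbers

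$$\hat\theta_{ij}^T\Psi\pm\varepsilon_i,\qquad i\le k,$$

where both numbers with index $i$ carry the weight $w_i(k)$. Let $g_j(\Psi)$ be the mean of their lower and upper weighted medians. Let $i'(t)$ and $i''(t)$ be the smallest indices that attain these two medians. The adaptive term is

$$u_{ad,j}(t)=\tfrac12\big(\hat\theta_{i'(t)j}+\hat\theta_{i''(t)j}\big)^T\phi(t).\tag{8}$$

Put $E_i(k)=1$ if $z_k>2\varepsilon_i$, and $E_i(k)=0$ otherwise. The weights obey

$$w_i(i)=(i+2)^{-3},\qquad w_i(k+1)=w_i(k)\Big(1+\frac{E_i(k)}4\Big)\Big(1-\frac{F_i(k)}2\Big)+(k+3)^{-3}.\tag{9}$$

An estimator thus gains weight when the controller misses its tolerance, and loses weight when it raises an alarm.

**Proposition 1.** The closed loop has a unique solution on $[0,\infty)$. On $I_k$ it satisfies $\int_{t_k}^tu_{ad}\,d\tau=g(\Psi(t))$, where $g=(g_1,\dots,g_m)^T$.

**Lemma 3.** For every $i$ and every window, with $k_*=\max\{k_1,i\}$,

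$$\sum_{k_1\le k<k_2}E_i(k)\le i+4\sum_{k_*\le k<k_2}F_i(k)+14\ln(k_*+2).$$

**Remark 2.** Only estimator $i$ appears on the right. The obvious alternative is to clip each prediction to the intervals of the coarser estimators. Its error bound adds up the alarms of all these estimators and is of order $\ln^2(1/\varepsilon)$, which does not give an exponential rate.

## V. Stability Analysis

**Theorem 1.** Let Assumptions 1–3 hold, and let (2), (4), (7)–(9) be applied. There are an absolute constant $C$ and a constant $\gamma$, depending only on $A,B,K_x,h$, such that for every $\varepsilon>0$, every window and every initial state,

$$\boxed{\ \mathcal T_e(\gamma\varepsilon)\le C\Big[hp(N+1)\ln\Big(2+\frac{pH}{\varepsilon}\Big)+p\,\mathcal T_\delta(\varepsilon)+h\ln(1+k_1)\Big].\ }\tag{10}$$

If $\delta$ is bounded, then so are $x$ and $u$.

The size of the uncertainty enters (10) only through a logarithm. Everything that happened before the window contributes only the last term, which vanishes for $k_1=0$.

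**Corollary 1.** In Theorem 1, let the total number $N$ of jumps be finite, and put $T=2Chp(N+1)$.

1. For $t\ge2T$,
$$e^*(t)\le\gamma\Big[2pH\exp(-t/T)+\delta^*\Big(\frac t{2Cp}\Big)\Big].$$
2. Let $\delta\equiv0$, $\kappa\in(0,1)$ and $t\ge2T/\kappa$. Then $\|e(\tau)\|\le2\gamma pH\exp(-\kappa\tau/T)$ for all $\tau\in[0,t]$ outside a set of measure at most $\kappa t$.
3. $\limsup_{t\to\infty}\|e(t)\|\le\gamma\limsup_{t\to\infty}\delta(t)$. In particular, $\delta\to0$ implies $e\to0$.

The next result covers, for example, $\Phi=x$, where the uncertainty can destabilize the baseline loop.

**Theorem 2.** In Assumption 2, require only $\|\Phi(t,0)\|\le\bar\Phi$ in place of $\|\Phi\|\le\bar\Phi$. Let $L$, a bound on $x_{ref}$ and a bound $\bar\delta>0$ on $\delta$ be known. These data and $A,B,K_x,h$ determine constants $R_0$ and $H$ with the following property.

Let $\mu_k=\max\{1,\|\hat e_k\|/R_0\}$, and use $\Psi/\mu_k$, $Y/\mu_k$, $z_k/\mu_k$ in place of $\Psi$, $Y$, $z_k$ in Sections IV-B and IV-C. Then (10) holds for all $\varepsilon\le\bar\delta$, with the same $\gamma$, a larger absolute $C$, and the term $h\ln(2+\|e(t_{k_1})\|)$ added inside the bracket. If there are finitely many jumps, then $x$ and $u$ are bounded.

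The last two theorems give the limits of the problem. They hold for any $A,B,K_x,h$ as above and any fixed $r$ and initial states. They use $\eta=0$ and regressors that depend on time only. Let $b$ be the first column of $B$, and let

$$\beta=\max_{0\le t\le h}\Big\|\int_0^t\exp(A_{ref}s)\,b\,ds\Big\|>0.$$

**Theorem 3.** Fix $\gamma,\varepsilon>0$ and $N\ge0$, and put $q=2+\gamma\|b\|/\beta$. Take any controller with adaptation period $h$, even one designed for these values. Then there is a run satisfying Assumptions 1 and 2, with at most $N$ jumps and $\|d\|\le\varepsilon$, in which

$$\mathcal T_e(\gamma\varepsilon)\ge hp(N+1)\Big\lfloor\log_q\frac{\|b\|\bar\Phi}{\sqrt p\,\varepsilon}\Big\rfloor .\tag{11}$$

When $p\varepsilon/\bar\Phi$ is small enough, (11) matches the first term of (10) up to a factor that depends only on $A,B,K_x,h$.

Call a run *ideal* if it satisfies Assumptions 1 and 2, has finitely many jumps, and has $d=\eta=0$.

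**Theorem 4.** Let a controller with adaptation period $h$ have one of the following properties.

* **(a)** In every ideal run whose regressor is FE over some $[t_s,t_e]$ after the last jump, $e(t)\to0$ uniformly over all admissible continuations of the regressor beyond $t_e$.
* **(b)** In every ideal run, $e(t)\to0$. In addition, $v(t)=v_k(t)-\hat\Theta_k^T\phi(t)$ in each period, where the function $v_k$ and the matrix $\hat\Theta_k$ do not depend on the regressor on $[t_k,\infty)$.

Then for every $\sigma>0$ there is a run with $\Theta\equiv0$, $\|d\|\le\sigma$ and $d(t)\to0$, in which $\limsup_{t\to\infty}\|e(t)\|\ge\beta\bar\Phi/2$.

Case (a) shows that, without a prescribed excitation level, the usual pointwise FE guarantee cannot be added to item 3 of Corollary 1. Case (b) explains why the estimate in (8) changes within a period.

## VI. Comparison with Known Adaptive Laws

### A. Comparison with Resetting and Detection-Based Laws

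The analysis in [1] distinguishes three positions of a jump relative to the excitation interval. Corollary 1 gives $e\to0$ in all three when disturbances are absent, and requires neither FE nor a piecewise-constant reference. Unlike [3], [4], the law never has to decide whether a residual was caused by a jump.

In exchange, it uses known bounds, a Lipschitz regressor, the correction $u_c$ and a bank of estimators. It does not identify $\Theta$, which is impossible in general without excitation.

### B. Comparison with Robust Laws without Excitation

A square-integral bound on the error, as in conventional MRAC or its discrete-time counterpart [12], limits the time above $\varepsilon$ only to order $\varepsilon^{-2}$. Dead zones and recursive goal inequalities [8], [9] are tuned to one disturbance bound. That bound is estimated online in [10], for constant parameters and an asymptotic criterion. The finite-mistake guarantees of [11] concern a prescribed objective. In contrast, (10) is logarithmic, holds at all tolerances, and allows both jumps and occasional large disturbances.

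### C. Comparison with Multiple Models and Online Learning

Several ingredients have precedents:

* Banks of estimators are classical [15], and the last line of (7) is the exponential resetting of [16].
* Guarantees for all tolerances through several levels appear in uniform-PAC learning, under stochastic noise [17].
* For equal tolerances, the median in (8) is essentially the window median of [13].
* The update (9) follows weighted majority [18], with the master's loss entering as in [19] and with weight injection as in [20].
* The geometric regressors in Theorem 3 are of the kind that underlies the eluder dimension [21].

The closest result is [13]. It treats one tolerance and a constant parameter, with only sign feedback, and its corruption term has no factor $p$. The new steps here are the median inequality for unequal tolerances behind Lemma 3, the least-squares potential behind Lemma 2, and their use in a continuous-time loop without state derivatives.

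**Remark 3.** If only the estimators $i\le\bar\imath$ are ever switched on, the same proof gives (10) for all $\varepsilon\ge2^{-\bar\imath}H$. The controller then has a fixed finite dimension.

## VII. Conclusion and Future Work

For matched uncertainty with known bounds, exponential decay of the tracking error survives finitely many jumps, unknown disturbances and the absence of excitation, once time is rearranged. The dependence on the regressor dimension, the number of jumps and the tolerance is of optimal order for deterministic controllers with a fixed adaptation period.

The results are analytical, and the constant $C$ is large. No optimality is claimed for the factor $p$ in the disturbance term or for the term $\ln(1+k_1)$. These two terms, superlinear regressors and an unknown input matrix are left for further study.

## Supplementary Material

### Proof of Lemma 1

Constants in $O(\cdot)$ depend only on $A,B,K_x,h$. Integration of (1) gives

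$$Y(t)=\int_{t_k}^t\Theta^T\Phi(\tau,x)\,d\tau+B^\dagger\Big(\eta(t)-\eta(t_k)+\int_{t_k}^t(d-A\eta)\,d\tau\Big).$$

The second term is $O(\delta_k)$, and $\|\Theta^T(\Phi(\tau,x)-\phi)\|\le L\|\eta\|\le\delta_k$. This proves (5).

The same identity shows that $\zeta(t)=\int_{t_k}^t(\Theta^T\Phi(\tau,x)-u_{ad})\,d\tau$ is $O(z_k+\delta_k)$. Integration by parts yields

$$\int_{t_k}^t\exp(A_{ref}(t-\tau))B\dot\zeta\,d\tau=B\zeta(t)+A_{ref}\int_{t_k}^t\exp(A_{ref}(t-\tau))B\zeta\,d\tau=O(z_k+\delta_k).$$

Hence, by (3),

$$e(t)=\exp(A_{ref}(t-t_k))e(t_k)+\int_{t_k}^t\exp(A_{ref}(t-\tau))Bu_c\,d\tau+O(z_k+\delta_k).$$

The first two terms are $O(\|e(t_k)\|+\delta_k)$. By (2), their sum at $t=t_{k+1}$ is $-\exp(A_{ref}h)\eta(t_k)$. This proves (6). ∎

### Proof of Lemma 2

Drop the index $i$ from $\hat\Theta_i$ and $\Omega_i$. Put $\Lambda=1+4^i/\lambda$ and $\ell=\ln(22\sqrt p\,2^i)$. Since $\rho\psi\psi^T\le4^iI$, induction in (7) gives $I\le\Omega\le\Lambda I$.

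Consider consecutive periods over which $\Theta$ is constant, and define

$$V=\|\Theta-\hat\Theta\|_\Omega^2,\qquad U=5p\ln(1+V)-\ln\det\Omega .$$

Since $V\le4\Lambda$ and $\ln(1+4\Lambda)\le2\ell$,

$$-2p\ell\le U\le10p\ell.\tag{12}$$

The value of $U$ changes only at alarms. At an alarm, put

$$a=\upsilon-\hat\Theta^T\psi,\qquad \nu=\upsilon-\Theta^T\psi,\qquad s=\psi^T\Omega^{-1}\psi,\qquad \Omega'=\Omega+\rho\psi\psi^T.$$

Then $\|a\|=\varepsilon_i$ and $\|a-\nu\|\le\sqrt{sV}$.

Let $J$ be the quadratic function minimized in (7). Its unconstrained minimum is $\varepsilon_i^2/(s+1/\rho)\ge\rho\varepsilon_i^2/2$. Optimality of $\hat\Theta^+$ on the ball gives $J(\Theta)\ge J(\hat\Theta^+)+V'$, where $V'=\|\Theta-\hat\Theta^+\|_{\Omega'}^2$. Therefore

$$V'\le V+\rho\|\nu\|^2-\rho\varepsilon_i^2/2.\tag{13}$$

Next, $(1-\lambda)\Omega'\le\Omega^+\le\Omega'$, $\|\Theta-\hat\Theta^+\|_F\le2$ and $-p\ln(1-\lambda)\le1/99$. Hence

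$$V^+\le\min\{V',(1-\lambda)V'+4\lambda\},\qquad \ln\det\Omega^+\ge\ln\det\Omega+\ln(1+\rho s)-\tfrac1{99}.\tag{14}$$

*Case 1: $c\delta_k\le\varepsilon_i/2$ and $V\le9$.* By (5), $\|\nu\|\le\varepsilon_i/2$, so (13) and (14) give $V^+\le V'\le V$. Also $\varepsilon_i/2\le\sqrt{sV}\le3\sqrt s$, whence $\rho s\ge1/37$. Thus

$$U^+-U\le-\ln\tfrac{38}{37}+\tfrac1{99}\le-\tfrac1{100}.$$

*Case 2: $c\delta_k\le\varepsilon_i/2$ and $V>9$.* Again $V'\le V$. By (14),

$$1+V^+\le1+V-\lambda(V-4)\le(1+V)(1-\lambda/2).$$

Thus $U^+-U\le-\frac1{40}+\frac1{99}\le-\frac1{100}$.

*Case 3: $c\delta_k>\varepsilon_i/2$.* The Cauchy–Schwarz inequality gives $\rho\|\nu\|^2\le\rho(\varepsilon_i+\sqrt{sV})^2\le1+V$. Hence $1+V^+\le2(1+V)$, and

$$U^+-U\le5p\ln2+\tfrac1{99}\le4p-\tfrac1{100}.$$

By summation and (12), these periods contain at most $1200p\ell+400pD'$ alarms, where $D'$ counts the periods among them with $c\delta_k>\varepsilon_i/2$.

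At most $N$ periods of the window have a jump in their interior, and each has at most one alarm. The other periods form at most $N+1$ stretches with constant $\Theta$. Adding the bounds proves the lemma. ∎

### Proof of Proposition 1

Let $S$ range over the subsets of the $2(k+1)$ numbers that carry at least half of the total weight. The lower median is $\min_S\max S$, and the upper median is $\max_S\min S$. Both are 1-Lipschitz in $\Psi$, because $\|\hat\theta_{ij}\|\le1$. By symmetry, $g(0)=0$.

Two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide. Hence (8) is equivalent to $u_{ad}=\frac d{dt}g(\Psi)$ almost everywhere, which gives the stated identity.

In the variables $\chi=x+Bg(\Psi)$ and $\Psi$, the term $u_{ad}$ cancels from the equations on $I_k$. The remaining right-hand side is globally Lipschitz in $(\chi,\Psi)$, and is measurable and locally bounded in $t$. Existence and uniqueness follow period by period. ∎

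### Proof of Lemma 3

The main step is to show that, in every period,

$$\sum_{i\le k}w_iE_i\le2\sum_{i\le k}w_iF_i.\tag{15}$$

Choose an instant $t$ and a channel $j$ at which $z_k$ is attained. Put $\xi=Y_j(t)$ and $\hat\xi=g_j(\Psi(t))$, so that $z_k=|\xi-\hat\xi|$. Let $J_i$ be the closed interval with centre $\hat\theta_{ij}^T\Psi(t)$ and radius $\varepsilon_i$. If $\xi\notin J_i$, then $F_i=1$, because the residual is continuous and starts from zero.

The distance from a point to an interval equals the mean of its distances to the two endpoints, minus the radius. Hence $\hat\xi$ minimizes $\sum_iw_i\operatorname{dist}(\cdot,J_i)$. By symmetry, assume $\xi\ge\hat\xi$. If equality holds, all $E_i$ vanish, so let $\xi>\hat\xi$. The right derivative at the minimizer is nonnegative, and intervals with $\max J_i\le\hat\xi$ miss $\xi$. Therefore

$$\sum_{\min J_i>\hat\xi}w_i\le\sum_{\max J_i\le\hat\xi}w_i\le\sum_iw_iF_i.$$

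If $E_i=1$, then $\xi-\hat\xi>2\varepsilon_i$, so either $\xi\notin J_i$ or $\min J_i>\hat\xi$. Each of these two groups has weight at most $\sum_iw_iF_i$. This proves (15).

Since $(1+E/4)(1-F/2)\le1+E/4-F/2$, the multiplicative part of (9) does not increase the total weight. Consequently, for $i\le k$,

$$(k+2)^{-3}\le w_i(k)\le\sum_{l\ge0}(l+1)(l+2)^{-3}<1.$$

For finite $k_2>k_*$, with sums over $k_*\le k<k_2$, it follows that

$$1\ge w_i(k_2)\ge(k_*+2)^{-3}(5/4)^{\sum E_i}\,2^{-\sum F_i}.$$

Taking logarithms gives $\sum E_i\le4\sum F_i+14\ln(k_*+2)$. At most $i$ periods of the window precede $k_*$. The case $k_2=\infty$ follows by passing to the limit. ∎

### Proof of Theorem 1

Call period $k$ *good* if $\delta_k\le\varepsilon$ and $z_k\le8c\varepsilon$, and *bad* otherwise. Let $Q$ be the number of bad periods in the window. By (5) and (8), $z_k\le2H+c\delta_k$ in every period.

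If $2c\varepsilon>H$, then every period with $\delta_k\le\varepsilon$ is good. Hence $hQ\le\mathcal T_\delta(\varepsilon)$.

Otherwise, choose $i\ge0$ with $2c\varepsilon\le\varepsilon_i<4c\varepsilon$. Then $2^i\le H/\varepsilon$. A bad period has $\delta_k>\varepsilon$ or $E_i(k)=1$. Moreover, $c\delta_k>\varepsilon_i/2$ implies $\delta_k>\varepsilon$. Lemmas 2 and 3 give

$$Q\le5200\,p(N+1)\ln(22\sqrt p\,2^i)+(1600p+1)\frac{\mathcal T_\delta(\varepsilon)}h+i+14\ln(i+2)+14\ln(1+k_1).$$

In both cases, $h(Q+1)$ is at most an absolute constant times the bracket in (10).

If periods $k-1$ and $k$ are both good, then (6) gives $\|e\|\le18c^3\varepsilon$ on $I_k$. With $\gamma=18c^3$, this yields $\mathcal T_e(\gamma\varepsilon)\le h(1+2Q)$, which proves (10).

If $\delta$ is bounded, then so is $z_k$. Boundedness of $x$ and $u$ follows from (6), (2) and (8). ∎

### Proof of Corollary 1

If $t\ge2T$ and $\varepsilon\ge2pH\exp(-t/T)$, then $\ln(2+pH/\varepsilon)\le t/T$. If also $\varepsilon>\delta^*(t/(2Cp))$, then $Cp\,\mathcal T_\delta(\varepsilon)\le t/2$. So (10) gives $\mathcal T_e(\gamma\varepsilon)\le t$, which proves item 1.

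For item 2, apply the same estimate with $\kappa t$ in place of $t$, and note that $\exp(-\kappa\tau/T)\ge\exp(-\kappa t/T)$ for $\tau\le t$.

For item 3, any $\varepsilon>\limsup\delta$ makes $\mathcal T_\delta(\varepsilon)$ finite, and hence also $\mathcal T_e(\gamma\varepsilon)$. ∎

### Proof of Theorem 2

The bound $\|u_{ad}\|\le\sqrt m\|\phi\|$ holds for any $H$ and $R_0$. Gronwall's inequality applied to (3) therefore gives $R\ge2$, determined by the known data, such that on $I_k$

$$\max\{\|e(t)\|,\|\Psi(t)\|,\|\hat e_{k+1}\|\}\le R\max\{1,\|\hat e_k\|\}.$$

Take $R_0=\max\{1,10c^2R\bar\delta\}$ and $H=RR_0$. Then $\|\Psi\|/\mu_k\le H$ and $\mu_{k+1}\le R\mu_k$.

Lemma 1 did not use boundedness of $\Phi$. Proposition 1 holds with $\mu_kg(\Psi/\mu_k)$ in place of $g(\Psi)$. Division by $\mu_k\ge1$ preserves (5), so Lemmas 2 and 3 apply to the normalized data.

Now call a period good if $\delta_k\le\varepsilon$ and $z_k\le8c\varepsilon\mu_k$. The number $Q$ of bad periods obeys the same bound as before. After a good period, (6) gives

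$$\|\hat e_{k+1}\|\le10c^2\varepsilon\mu_k\le R_0\mu_k/R,$$

so $\mu_{k+1}\le\max\{1,\mu_k/R\}$.

Let $n_k=\lceil\log_R\mu_k\rceil$. A bad period raises $n_k$ by at most one. A good period lowers it by at least one, or keeps it at zero. Hence at most $n_{k_1}+2Q$ periods of the window are bad or have $\mu_k>1$.

If neither period $k-1$ nor period $k$ is of this kind, then $\|e\|\le\gamma\varepsilon$ on $I_k$, as before. Thus $\mathcal T_e(\gamma\varepsilon)\le h(1+2n_{k_1}+4Q)$. Since $\mu_{k_1}\le1+\|e(t_{k_1})\|$, the claimed bound follows.

For finitely many jumps and $\varepsilon=\bar\delta$, the number $Q$ is finite. Then $\mu_k$ is bounded, and so are $x$ and $u$. ∎

### Proof of Theorem 3

Let $l_*$ be the integer part in (11), and assume $l_*\ge1$. Put $\varepsilon'=\varepsilon/\|b\|$. Only the first column $\theta$ of $\Theta$ is nonzero, and it lies in $[-p^{-1/2},p^{-1/2}]^p$. The disturbance is parallel to $b$, so the plant reads

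$$\dot x=A_{ref}x+Bv+b\xi,\qquad d=b(\xi-\theta^T\phi).$$

The scalar $\xi$ is constructed first, and $\theta$ afterwards.

For each $j=1,\dots,p$ in turn, use $l_*$ periods. In the $l$th of them, set $\phi=a_l\iota_j$, where $a_l=q^l\sqrt p\,\varepsilon'\le\bar\Phi$. Before this period, $\theta_j$ is confined to an interval with some centre $\theta^0$ and radius $p^{-1/2}q^{1-l}=q\varepsilon'/a_l$.

Consider the two constant inputs $\xi=a_l\theta^0\pm(q-1)\varepsilon'$. By Definition 3, both produce the same $v$ during the period. The two states therefore differ by $2(q-1)\varepsilon'\beta>2\gamma\varepsilon$ at some instant. Choose a sign for which $\max_{I_k}\|e\|>\gamma\varepsilon$.

The values $\theta_j$ with $|\xi-a_l\theta_j|\le\varepsilon'$ form a subinterval whose radius is $q$ times smaller. The construction continues with this subinterval.

After $pl_*$ periods, choose $\theta$ in the final box. Since the intervals are nested, $\|d\|\le\varepsilon$ in all these periods. Perform this construction $N+1$ times, starting each time from the full cube, and then set $\phi=0$ and $d=0$. This proves (11). ∎

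### Proof of Theorem 4

Let $\Theta_1$ have entry $(1,1)$ equal to one and all other entries zero. The actual run has $\Theta\equiv0$ and is built in cycles $l=1,2,\dots$. At the start of each cycle, its history of $x$, $u$ and $\phi$ coincides with that of an ideal run.

A cycle begins with a *weak phase*, in which $\|\phi\|\le a_l:=\min\{\bar\Phi,\sigma/\|b\|\}/l$. The ideal run has $\Theta=\Theta_1$ in this phase, and the actual run has $d=b\phi_1$. Their histories remain equal.

The weak phase is ended at an instant $t_k$ with the following property: if the ideal run were continued with $\Theta_1$ and $\phi=\bar\Phi\iota_1$, then $\|e\|\le\beta\bar\Phi/2$ would hold on $I_k$. Such an instant exists in both cases.

*Case (a).* Apply $\phi=a_l\iota_j$ for one period for each $j$, which provides FE. Then keep $\phi=0$ for a sufficiently long time. Uniform convergence gives the property.

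*Case (b).* In each period, choose whichever of $\phi=0$ and $\phi=a_l\iota_1$ gives the larger peak of $\|e\|$. If this were continued forever, the run would be ideal, so both peaks would tend to zero. Within one period, $e$ is affine in the amplitude of $\phi$. The peak for $\phi=\bar\Phi\iota_1$ is thus at most $1+2\bar\Phi/a_l$ times the larger of the two peaks, and is eventually below $\beta\bar\Phi/2$.

The cycle ends with one period in which the actual run has $\phi=\bar\Phi\iota_1$ and $d=0$. The signal $v$ is the same as in the hypothetical ideal continuation. The two states therefore differ by $\beta\bar\Phi$ at some instant, so the actual error reaches at least $\beta\bar\Phi/2$.

An ideal run reproduces this last period by a jump to $\Theta=0$ at $t_k$, so the next cycle can begin. Finally, $\|d\|\le\sigma/l$ throughout cycle $l$. ∎
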